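# The Cost of Placement Errors in a Boundary Search, for Every Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** A point is sought near, but not beyond, a uniformly distributed boundary. The gain is linear, each probe costs one unit, and the probes miss their aims by independent, identically distributed errors which are never observed. For every known error law, the part of the optimal regret caused by the errors is determined to within absolute constant factors and an absolute additive constant. The formula involves two concentration functions of the law, and needs no density, symmetry, moments, or restriction on policies. If the errors are bounded by the prior range but their law is unknown, a single policy has regret of order at most $R^{5/2}/(\log R)^{3/2}$, where $R$ is the optimal regret when the law is known. This order cannot be improved in the worst case.

## INTRODUCTION

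Willman (1) posed a search problem in which the searcher is paid for his best actual search point, although he sees only the side of the boundary on which each point falls. It is related to a stopping problem of Derman and Ignall (2), and its study was continued in Ref. 3. Reference 1 shows that bisection is almost optimal for rectangular errors of width $T$. The comparison is with all policies only when $2kT<1$, where $k$ is the gain per unit distance. In that range an error is worth less than one probe. The present report determines what placement errors cost when they have any size and any distribution.

The closest later work concerns estimating a boundary, as opposed to hitting it. Feige et al. (4) treat answers which are wrong with a fixed probability. Karp and Kleinberg (5) and Gretta and Price (6) locate a crossing of a monotone response curve to a fixed tolerance. Ramdas et al. (7) give estimation rates under rectangular placement errors. Compton and Valiant (8) relate location estimation from fully observed samples to a Hellinger modulus. The additional difficulty here is that the errors both corrupt the answers and scatter the points which earn the return. The optimal regret is a balance between these two effects.

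## A SEARCH PROBLEM

The boundary $b$ is uniform on $[0,s)$. At epoch $i=1,2,\dots$ the searcher either stops or selects an aim $m_i\in\mathbb R$. The probe lands at $y_i=m_i+\xi_i$. The errors $\xi_i$ are independent of each other and of $b$, with an arbitrary common distribution function $F$. The searcher is told only whether the probe is *short* ($y_i\le b$) or *over* ($y_i>b$). Policies may be randomized.

If the search stops after $N$ probes, the return is $k\lambda-N$, where
$$\lambda=\max\bigl(\{0\}\cup\{y_i: y_i\le b,\ i\le N\}\bigr).$$
This is the return of Ref. 1. The trapezoidal prior used there is tied to rectangular errors, and has been replaced by the uniform prior.

The *gap* is $g=b-\lambda$, and the *regret* of a policy is $E(N+kg)$. Its infimum over policies, with $F$ known, is denoted by $R^*$. The optimal expected return is therefore $ks/2-R^*$.

It is assumed throughout that $ks\ge2$. Logarithms are to base 2, and $h$ is the binary entropy function. The notation $A\lesssim B$ means that $A\le CB$ for an absolute constant $C$.

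## THE VALUE FUNCTION

Let $\theta(u)=\arcsin\sqrt u$, and for $r>0$ define
$$Q(r)=\sup_x\{F(x+r)-F(x)\},\qquad H(r)=\sup_x\{\theta(F(x+r))-\theta(F(x))\},$$
$$e(r)=h\bigl(\min\{1-Q(r),1/2\}\bigr).$$
Here $Q$ is Lévy's concentration function. The function $H$ measures how well one probe can distinguish two boundaries a distance $r$ apart, because Bernoulli laws with parameters $u$ and $v$ have Hellinger affinity $\cos(\theta(u)-\theta(v))$. Since $\theta'\ge1$ and $|u-v|\ge\sin^2(\theta(u)-\theta(v))$,
$$Q\le H\le \tfrac\pi2\sqrt Q. \tag{A}$$

Put $L=\lceil\log ks\rceil$ and $\delta_j=s2^{-j}$. Write $Q_j,H_j,e_j$ for the values of the three functions at $\delta_j$.

**Definition.**
$$\Delta=\min\left\{ks,\ \min_{0\le J\le L}\left[\sum_{j=1}^J\frac{e_j}{H_j^2}+\sqrt{\frac{k\delta_J}{Q_J}}\right]\right\}.$$

**THEOREM 1.** *There are absolute constants $c,C>0$ such that, for every known error law $F$ and all $k,s>0$ with $ks\ge2$,*
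$$\log ks+c\Delta-C\ \le\ R^*\ \le\ \log ks+C\Delta .$$

Without errors $\Delta\le1$, so the theorem identifies $\Delta$ as the cost of the errors. The sum is the extra cost of learning $J$ binary digits of $b$. The square root is the cost of then scattering probes until one happens to land close to $b$. The term $ks$ corresponds to not searching at all.

In the proof, units are chosen so that $s=1$, and the aims are translated so that 0 is a median of $F$. Since $k\delta_L>1/2$ and $L-J\le\log(2k\delta_J)$,
$$\Delta\ge 2^{-1/2},\qquad \sum_{j=1}^Le_j\lesssim\Delta. \tag{B}$$
The next two sections prove the lower bound, and the section after them constructs a policy.

## ANOTHER FORMULATION

For the lower bound it suffices to consider a deterministic policy with finite regret $R$. Put
$$X=R-\log k+1.$$
The object is to show that $\Delta\lesssim X$.

After $i$ probes, define the *bracket* as the part of $[0,1)$ between the highest short point and the lowest over point. Let $W_i$ be its length. The searcher does not know the bracket. Conditionally on the actual points and the answers, however, $b$ is uniform on it. Hence
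$$R=E(N+kW_N/2).$$

Let $u_i\in[0,1]$ be the fraction of the previous bracket lying below $y_i$. Put $D_i=i+\log W_i$ and $D^*=\max_{0\le i\le N}D_i$. Let $i^*$ be the first epoch at which $\lambda$ is attained, with $i^*=0$ if $\lambda=0$.

**LEMMA 1.** *We have $X\ge0.9$, and each of the following quantities is $\lesssim X$:*
$$E\sum_{i\le N}(1-h(u_i)),\qquad kEg,\qquad ED^*,\qquad E|i^*-L|,\qquad E|N-L|.$$

*Proof.* Given the earlier points and answers and $y_i$, the increment $D_i-D_{i-1}$ has mean $1-h(u_i)$ and absolute mean at most 2. Under the same conditioning, $2^{-(D_i-D_{i-1})}$ has mean at most 1. Thus the first quantity equals $ED_N$, and $2^{-D_{i\wedge N}}$ is a supermartingale.

The inequality $\log x\le x/2+0.09$, with $x=kW_N$, gives $0\le ED_N\le X-0.9$. This step is the entropy bound of Ref. 1 with $T=0$. Using $\log x\le x/4+2$ instead gives $kEg\lesssim X$.

Once $D_i$ exceeds $x$, the supermartingale property shows that $D_N>x-1$ with conditional probability at least $1/2$. Also $ED_N^-\le E2^{-D_N}\le1$. Therefore $ED^*\le2E(D_N+1)^+\lesssim X$.

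For the last two quantities, define the events
$$A_i(\varepsilon)=\{i\le N,\ b-\varepsilon<y_i\le b\},\qquad A_0(\varepsilon)=\{b<\varepsilon\}.$$
There are at most $2^{i-1}$ possible aims at epoch $i\ge 1$, so $P(A_i(\varepsilon))\le2^i\varepsilon$. With $\gamma=\lfloor kg\rfloor+1$, the event $\{i^*=i,\gamma=n\}$ is contained in $A_i(n/k)$. Consequently
$$E\,2^{(L-i^*)^+/2-\gamma}\le1+\sum_{0\le i<L}\sum_{n\ge1}2^{(L-i)/2-n}\,\frac{2^in}{k}\lesssim1 .$$
Jensen's inequality gives $E(L-i^*)^+\lesssim X$. The remaining assertions follow from $i^*\le N$ and $EN-L\le X$. □

**LEMMA 2.** $\displaystyle E\sum_{i\le N}h(F(b-m_i))\lesssim X.$

*Proof.* Let $\pi_i$ be the posterior density given the first $i\wedge N$ answers, evaluated at the true $b$, and put $\pi_{-1}=1$. Integration over $b$ gives $E[1_{A_i(\varepsilon)}/\pi_{i-1}]\le\varepsilon$. The quotient $\pi_{i-1}/\pi_N$ is a likelihood ratio for the remaining answers, so its mean is at most 1. By the Cauchy–Schwarz inequality,
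$$E\bigl[1_{A_i(\varepsilon)}\,\pi_N^{-1/2}\bigr]\le\sqrt\varepsilon .$$
It follows that
$$E\bigl[2^{-|i^*-L|-\gamma}(k/\pi_N)^{1/2}\bigr]\le\sum_{i\ge 0}\sum_{n\ge1}2^{-|i-L|-n}\sqrt n\lesssim1 .$$
Jensen's inequality and Lemma 1 now give $\log k-E\log\pi_N\lesssim X$.

On the other hand, $E\log\pi_N$ is the mutual information between $b$ and the sequence of answers. That sequence has entropy at most $EN$, and its conditional entropy given $b$ is the quantity in the lemma. This quantity is therefore at most $EN-E\log\pi_N\lesssim X$. □

**LEMMA 3.** $\displaystyle\sum_{j=1}^Le_j\lesssim X.$

*Proof.* Condition on the points and answers before epoch $i$, and write $W=W_{i-1}$.

If $m_i$ is outside the open middle third of the bracket, then so is $y_i$ with probability at least $1/2$. The conditional mean of $1-h(u_i)$ is then at least $(1-h(1/3))/2>1/25$.

Otherwise $b$ falls on each side of $m_i$ with probability at least $1/3$. On one side $1/2\le F(b-m_i)\le F(W)$, and on the other $F(-W)\le F(b-m_i)\le1/2$. The conditional mean of $h(F(b-m_i))$ is then at least
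$$\tfrac13\bigl[h(1-F(W))+h(F(-W))\bigr]\ge\tfrac13e(2W),$$
because $x\mapsto h(\min\{x,1/2\})$ is nondecreasing and subadditive.

Lemmas 1 and 2 thus give $E\sum_{i\le N}e(2W_{i-1})\lesssim X$. With $d=\lceil D^*\rceil+2$ we have $2W_{i-1}\le2^{-(i-d)}$. Since $e(r)$ is nonincreasing and at most 1,
$$\sum_{i\le N}e(2W_{i-1})\ge\sum_{j=1}^Le_j-d-(L-N)^+ .$$
Taking expectations and using Lemma 1 completes the proof. □

Let $j_0$ be the number of levels $1\le j\le L$ with $Q_j>1/2$. Then $H_j>1/2$ for $1\le j\le j_0$, and $e_j=1$ for $j_0<j\le L$. Lemma 3 gives
$$\sum_{j=1}^{j_0}e_j/H_j^2\lesssim X,\qquad L-j_0\lesssim X. \tag{C}$$

## STATE ESTIMATION

It remains to treat the levels beyond $j_0$. The main point is that the digits of $b$ must essentially be learned in succession, so that their costs add.

By Lemma 1, (C), and Markov's inequality, there is an integer $n\lesssim X$ with $n\ge\max\{1,L-j_0\}$ and
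$$P\{N\le L+n,\ \ i^*>L-n,\ \ kg<n\}\ge0.9. \tag{D}$$
From now on the policy is truncated after $L+n$ probes. This preserves (D).

Let $I_j$ be the dyadic interval of length $\delta_j$ containing $b$. For an interval $I=[a,a')$ and $t\le N$, put
$$\mu_i(I)=\theta(F(a'-m_i))-\theta(F(a-m_i)),\qquad S_t(I)=\sum_{i\le t}\mu_i(I)^2 .$$
Each $\mu_i$ is additive and has total mass at most $\pi/2$. Moreover, $\mu_i(I_j)\le H_j$.

Fix $\eta=10^{-4}$. Let $T_j$ be the largest $t\le N$ with $S_t(I_j)\le\eta$, and put $T_j=0$ for $j<0$. The sequence $T_j$ is nondecreasing. Let $Z^j$ consist of the first $T_j$ answers. The next lemma says that these answers reveal little about the position of $b$ within $I_j$.

**LEMMA 4.** *Let $b'$ be uniform on $I_j$ and otherwise independent of the search. The laws of $(b,Z^j)$ and $(b',Z^j)$ are within $0.01$ in total variation.*

*Proof.* Fix $I_j=I$. The next aim is determined by the previous answers, so $T_j$ is then a stopping time.

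For two boundaries in $I$, the two laws of the $i$th answer have affinity at least $\cos\mu_i(I)$. By backward induction on the finite tree of answers, the two laws of $Z^j$ have affinity at least the minimum over paths of $\prod_{i\le T_j}\cos\mu_i(I)$. This is at least $1-\eta/2$. Their total variation distance is therefore at most $\sqrt\eta$. Averaging over the two boundaries proves the lemma. □

Write $\Lambda_J=\sum_{j_0<j\le J}H_j^{-2}$.

**LEMMA 5.** *There is an absolute constant $C_1$ such that $P(T_J<N)\le0.1$ whenever $j_0<J\le L$ and $\Lambda_J\ge C_1n$.*

*Proof.* Let $B=\{T_J<N\}$ and $G_j=\{S_{T_{j-8}}(I_j)\le\eta/2\}$.

For $j\ge8$, the values of $S_{T_{j-8}}$ on the 256 dyadic subintervals of $I_{j-8}$ of length $\delta_j$ sum to at most $\eta$. At most one of them exceeds $\eta/2$. Lemma 4 at level $j-8$ gives $P(G_j^c)\le0.01+1/256<0.02$. For $j<8$ the event $G_j$ is certain.

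On $B$ we have $S_{T_j+1}(I_j)>\eta$ for $0\le j\le J$. On $B\cap G_j$ it follows that
$$T_j+1-T_{j-8}\ge\frac{\eta}{2H_j^2}.$$
Sum over $j_0<j\le J$, and put $l=j_0-7$. Since $J-j_0\le n$ and $T_J\le j_0+2n$,
$$\frac\eta2\Lambda_J\,(P(B)-0.02)\le n+8E[1_B(T_J-T_l)]\le n+8(2n+7)+8E[1_B(l-T_l)^+].$$

The last expectation vanishes if $l\le0$. Otherwise, note that the first $t+1$ epochs have fewer than $2^{t+1}$ possible aims. For each fixed aim, the mean of $\mu(I_l)^2$ is at most $(\pi/2)^22^{-l}$. Markov's inequality gives
$$P(B,\ T_l\le t)\le(\pi/2)^2\,2^{t+1-l}/\eta .$$
Summing over $0\le t<l$ bounds that expectation by an absolute constant. Hence $\Lambda_J(P(B)-0.02)\lesssim n$, which proves the lemma. □

*Proof of the lower bound in Theorem 1.* Suppose first that $\Lambda_L<C_1n$. By (A), $\sqrt{k\delta_L/Q_L}\lesssim1/H_L\lesssim1+\Lambda_L$. Taking $J=L$ in the definition of $\Delta$ and using (C) gives $\Delta\lesssim X$.

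Otherwise let $J$ be the least level with $\Lambda_J\ge C_1n$. Put $\varepsilon=n/k$ and
$$q_i(\beta)=F(\beta-m_i)-F(\beta-\varepsilon-m_i),\qquad Y(\beta)=\sum_{\max\{0,L-n\}<i\le T_J}q_i(\beta).$$
For any $a$,
$$\int_a^{a+\delta_J}q_i(\beta)\,d\beta=\int_0^\varepsilon\bigl[F(a+\delta_J-m_i-t)-F(a-m_i-t)\bigr]dt\le\varepsilon Q_J .$$
The sum $Y$ has at most $2n$ terms. With $b'$ as in Lemma 4 at level $J$, it follows that $EY(b')\le2n\varepsilon Q_J/\delta_J$. That lemma then gives
$$P(Y(b)>0.1)\le0.01+20n^2Q_J/(k\delta_J).$$

Given $b$ and the past, a probe at epoch $i$ produces $A_i(\varepsilon)$ with probability $q_i(b)$. Consider the epochs $i>L-n$ at which the running sum of these probabilities is still at most $0.1$. The expected number of events $A_i(\varepsilon)$ at such epochs is at most $0.1$.

The event in (D) requires either $b<\varepsilon$ or $A_i(\varepsilon)$ for some epoch $i>L-n$. Therefore
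$$0.9\le\frac nk+P(T_J<N)+P(Y(b)>0.1)+0.1\le\frac nk+0.21+\frac{20n^2Q_J}{k\delta_J}.$$
So either $k\lesssim n$ or $k\delta_J/Q_J\lesssim n^2$. In the first case $\Delta\le k\lesssim X$. In the second, use level $J-1$ in the definition of $\Delta$. We have $\Lambda_{J-1}<C_1n$ and $\delta_{J-1}/Q_{J-1}\le2\delta_J/Q_J$, so (C) again gives $\Delta\lesssim X$. □

## NEARLY OPTIMAL POLICIES

One published result is used. It is a consequence of Theorem 1.1 of Ref. 6, with $\tau=1/2$ and $\varepsilon=1/5$.

**Coin search.** *Let coins have unknown heads probabilities $1=P_0\ge P_1\ge\dots\ge P_n=0$. For $a\ge2$, there is a procedure using $O(a+\log n)$ tosses which, with probability at least $1-2^{-a}$, finds $i$ such that $P_i>0.3$ and $P_{i+1}<0.7$.*

The two end coins will always be simulated. The others are made from probes, by the following observation. If $\theta(v)-\theta(u)=\omega>0$, then $t$ trials at success probabilities $u$ and $v$ have affinity $\cos^t\omega$. A threshold on the number of successes in $O(\omega^{-2})$ trials therefore acts as a coin whose heads probability is monotone in the success probability. It is at most $0.1$ at $u$ and at least $0.9$ at $v$.

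If $\Delta=k$, stopping at once proves the upper bound. Otherwise let $J$ attain the minimum in $\Delta$. Let $j_1$ be the number of levels $1\le j\le L$ with $1-Q_j<2^{-20}$, and replace $J$ by $\max\{J,j_1\}$. Since $e_j\ge h(2^{-20})$ beyond $j_1$, (B) and the definition of $\Delta$ give
$$(L-j_1)+\sum_{j_1<j\le J}H_j^{-2}+\sqrt{k\delta_J/Q_J}\lesssim\Delta. \tag{E}$$

Say that level $d$ is *attained* if the searcher has named a closed interval $K_d$ of length $7\delta_d$ which contains $b$, and the current gap is at most $7\delta_d$. The first part of the policy attains level $j_1$ at essentially one probe per level.

**LEMMA 6.** *There is a procedure with expected length at most $j_1+O(\Delta)$ after which*
$$kE[\,g;\ \text{level } j_1\text{ is not attained}\,]\lesssim1.$$

*Proof.* If $j_1=0$, no probes are needed. Otherwise put $\rho=\delta_{j_1}$. An interval of probability greater than $1/2$ contains the median, so $P(|\xi|>\delta_j)\le1-Q_j$ for $j\le j_1$. Call an error *wild* if $|\xi|>\rho$. This has probability less than $2^{-20}$.

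The procedure is bisection, with a repair whenever a long run of equal digits appears. Runs play a similar role in the feedback codes of Schalkwijk (9).

*Step 1: the repair routine.* The input is an integer $a\ge1$ and a cell of the grid $\delta_j\mathbb Z$, where $j\le j_1$. For $t=a,2a,4a,\dots$, do the following.

1. Enlarge the input cell by $2^t\delta_j$ on each side. Run a coin search, with error probability $1/8$, over the grid points of this range. A toss is one probe aimed at the point, and short counts as heads. Let $[x,x+\delta_j)$ be the cell found.
2. Aim a batch of $t$ probes at $x-2\rho$, and another at $x+\delta_j+2\rho$. Return the cell if at least half of the first batch are short and at least half of the second are over.

A batch is *spoiled* if at least half its errors are wild, which has probability at most $2^{-9t}$. A call of the routine is *sound* if no batch is spoiled. It is unsound with probability at most $16^{-a}$. If a cell is returned on two unspoiled batches, then the bracket, and hence $b$, lies in $[x-3\rho,x+\delta_j+3\rho]$.

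For a cell of level $j$, put $\varphi=\log(1+\operatorname{dist}(b,\text{cell})/\delta_j)$. Once $t$ is at least the input value of $\varphi$, the range contains $b$, and each stage returns a cell with probability at least $3/4$. A stage costs $O(t)$ probes. Thus, given $b$ and the past, the expected cost of a call is $O(a+\varphi)$.

The returned cell has $\varphi'\le2$ unless the last stage has a spoiled batch, in which case $\varphi'\le\varphi+t+1$. Hence
$$E\varphi'\le3+\varphi/2. \tag{F}$$

*Step 2: bisection.* For $1\le j\le j_1$, put
$$p_j=\min\Bigl\{\tfrac12,\ P\bigl(\operatorname{dist}(b,\delta_j\mathbb Z)\le\max\{|\xi|,3\rho\}\bigr)\Bigr\},\qquad a_j=\lceil\log(1/p_j)\rceil .$$
The distance here is uniform on $[0,\delta_j/2]$. So $a_j$ is nonincreasing, and
$$p_j\le6\cdot2^{j-j_1}+4\sum_{i=j}^{j_1}2^{j-i}(1-Q_i).$$
The function $\hat h(x)=h(\min\{x,1/2\})$ is subadditive, and $\hat h(2^{-d}x)\lesssim(1+d)2^{-d}\hat h(x)$ for $x\le1$ and $d\ge0$. With (B), this gives
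$$\sum_ja_jp_j\lesssim1+\sum_{j\le j_1}e_j\lesssim\Delta. \tag{G}$$

Start with the cell $[0,1)$. In round $j=1,\dots,j_1$, aim one probe at the midpoint of the current cell and keep the half indicated by the answer. If $j\ge a_j$ and the last $a_j$ binary digits of the new cell agree, replace it by calling the repair routine with parameter $a_j$.

Round $j$ is *astray* if the half which is kept differs from $I_j$. Let $U$ be the number of such rounds. Round $j$ is *flawed* if it contains an unsound call, or if its midpoint probe has an error satisfying $\operatorname{dist}(b,\delta_j\mathbb Z)\le\max\{|\xi|,3\rho\}$. This has probability at most $3p_j$. In a round which is not flawed, the answer correctly compares $b$ with the aim, and a call returns $I_j$.

Suppose that round $j$ is astray. Then some round $i\le j$ is flawed; take the last one. If $i<j$, the cell is wrong at the end of each of the rounds $i,\dots,j-1$. So no call occurs strictly between $i$ and $j$, and the digits appended after round $i$ all agree. Since $a_i$ equal digits force a call, $j\le i+a_i$.

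Each flawed round $i$ therefore accounts for at most $a_i+1$ astray rounds. It accounts for at most two calls in astray rounds, each with parameter at most $a_i$. A call in a round $j$ which is not astray requires $a_j$ specified digits of $b$ to agree, and this has probability at most $2p_j$. By (G),
$$EU+E\sum_{\text{calls}}a_j\lesssim\Delta .$$

Halving a cell raises $\varphi$ by at most 1, and only in an astray round. By (F), the expected final value of $\varphi$, plus half the expected sum of its values at the start of the calls, is at most $EU+3E(\text{number of calls})$. Thus the calls cost $O(\Delta)$ probes on average, and the final $\varphi$ has mean $O(\Delta)$.

*Step 3: the closing call.* Call $t\in\{1,\dots,j_1\}$ *balanced* if, among the last $t$ midpoint probes, at least $t/4$ short ones and at least $t/4$ over ones were aimed inside a single dyadic interval of length $2^t\rho$. Let $\tau$ be the largest $t$ which is not balanced. The searcher can compute $\tau$.

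The value $t$ is certainly balanced if $t\ge12U$ and each binary digit occurs at least $t/3$ times in places $j_1-t+1,\dots,j_1$ of $b$. The second condition fails with probability exponentially small in $t$. Hence $E\tau\lesssim1+EU\lesssim\Delta$.

Make one more call, at level $j_1$, with parameter $\tau+L-j_1+1$. By (E), its expected cost is $O(\Delta)$. Let $K_{j_1}$ be the returned cell enlarged by $3\rho$ on each side. If the call is sound, level $j_1$ is attained.

Let $W$ be the length of the resulting bracket, and let $1\le t\le j_1$. If $t\le\tau$, then $W\le7\rho$ except with conditional probability at most $16^{-t}$. If $t>\tau$, then $W\le(2^t+2)\rho$ unless at least $t/4$ of the last $t$ midpoint errors are wild, an event of probability at most $2^t2^{-5t}$. Thus
$$P(W>7\cdot2^t\rho)\le2\cdot16^{-t}.$$
Since $W\le2^{j_1}\rho$ always, it follows that $EW^2\lesssim\rho^2$. Finally $g\le W$, so the Cauchy–Schwarz inequality gives
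$$kE[\,g;\ \text{the closing call is unsound}\,]\lesssim k\rho\,4^{-(L-j_1)}\le1. \qquad\square$$

*Proof of the upper bound in Theorem 1.* Begin with the procedure of Lemma 6.

A *scattered probe at level $d$* is defined as follows. Choose $x$ with $F(x+\delta_d)-F(x)\ge Q_d/2$, and aim uniformly on
$$[\min K_d-8\delta_d-x,\ \max K_d-x].$$
If $b\in K_d$ and $t\le7\delta_d$, this probe lands in $(b-t,b]$ with probability at least
$$tQ_d/(30\delta_d). \tag{H}$$

Divide the levels $j_1<j\le J$ into maximal blocks on which $\lfloor\log H_j\rfloor$ is constant, and treat the blocks in order. For a block $d<j\le d'$, choose $x$ with
$$\theta(F(x+\delta_{d'}))-\theta(F(x))\ge H_{d'}/2.$$
For any point $z$, a group of $O(H_{d'}^{-2})$ probes aimed at $z-x$ gives a coin. Its heads probability is nonincreasing in $z$, at least $0.9$ for $z\le b-\delta_{d'}$, and at most $0.1$ for $z\ge b$.

Run a coin search over a grid of spacing $\delta_{d'}$ in $K_d$, with error probability $16^{-(J-d)}$. If $b\in K_d$ and the search succeeds, it yields $z$ with $b\in[z,z+2\delta_{d'}]$. Put $K_{d'}=[z,z+7\delta_{d'}]$, and make $\lceil30(J-d)/Q_{d'}\rceil$ scattered probes at level $d'$. By (H), if level $d$ was attained, then level $d'$ is attained except with probability at most $2\cdot16^{-(J-d)}$.

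By (A), the block costs $O((J-d)H_{d'}^{-2})$ probes. The blocks occupy distinct dyadic ranges of $H$, so
$$\sum_{\text{blocks}}(J-d)H_{d'}^{-2}=\sum_{j_1<j\le J}\ \sum_{\text{blocks with }d<j}H_{d'}^{-2}\lesssim\sum_{j_1<j\le J}H_j^{-2}\lesssim\Delta .$$

Finally, put $n=\sqrt{k\delta_J/Q_J}$. For $d=j_1$, and for each $d$ which ends a block, make $\lceil2^{d-J}n\rceil$ further scattered probes at level $d$. Then stop. By (E), these probes cost $O(\Delta)$. If level $d$ was attained, (H) bounds the conditional mean of the final gap by
$$\frac{30\,\delta_d}{2^{d-J}n\,Q_d}\le30\cdot4^{J-d}\,\frac nk .$$
The probability that $d$ is the last level attained before a failure is at most $2\cdot16^{-(J-d)}$, where $d=J$ if there is no failure. Summing over $d$ and adding the contribution from Lemma 6 gives $kEg\lesssim n+1\lesssim\Delta$. Since $j_1\le\log k+1$, the regret is at most $\log k+O(\Delta)$. □

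Some consequences of Theorem 1 are listed below, in the original units. In items 3 to 5, $F$ and $s$ are fixed, $k\to\infty$, and the constants may depend on $F$ and $s$.

1. For rectangular errors of width $T\le s$, $\Delta$ is of order $1+\sqrt{kT}$. Indeed $r/Q(r)\ge T$ for all $r$, and $e(r)=0$ for $r\ge T$.

2. For fixed $F$ and $k$, the difference $R^*-\log ks$ stays bounded as $s\to\infty$ if and only if
$$E\bigl[\log|\xi|\,\log\log|\xi|;\ |\xi|>4\bigr]<\infty .$$
By (B) and the definition of $\Delta$, boundedness is equivalent to $\sum_{i\ge1}e(2^i)<\infty$. With $t_i=P(|\xi|>2^i)$, this says that $\sum t_i\log(1/t_i)<\infty$. For a sequence decreasing to zero, that is equivalent to $\sum t_i\log i<\infty$: use $t_i=O(1/i)$ in one direction, and split at $t_i=i^{-2}$ in the other.

3. $R^*=O(\log k)$ if and only if the error law has an atom. With an atom, take $J=L$. Without one, $H_j\to0$, so the sum in $\Delta$ grows faster than $L$ when $J\ge L/2$. When $J<L/2$, the square root is at least of order $k^{1/4}$.

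4. $R^*$ is of order $\sqrt k$ if the law has a bounded density. Otherwise $Q(r)/r$ is unbounded, and $R^*=o(\sqrt k)$.

5. Let $0<\alpha<1$. For gamma errors of shape $\alpha$, both $Q(r)$ and $H(r)^2$ are of order $r^\alpha$ as $r\to0$, and $R^*$ is of order $k^{\alpha/(1+\alpha)}$. If these errors are given fair random signs, then $Q(r)$ and $H(r)$ are of order $r^\alpha$, and $R^*$ is of the larger order $k^{2\alpha/(1+3\alpha)}$. So every exponent between 0 and $1/2$ occurs, and the order of $Q$ alone does not determine it.

## REMOVAL OF THE KNOWN-LAW ASSUMPTION

The preceding policy uses $F$ to decide where to aim. For bounded errors, the worst-case price of not knowing $F$ can also be determined.

**THEOREM 2.** *(i) There is a policy depending only on $k$ and $s$ which, for every error law supported in $[-s,s]$, has regret*
$$\lesssim L\,(R/\log R)^{3/2}\lesssim R^{5/2}/(\log R)^{3/2},\qquad\text{where } R=R^*+2 .$$

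*(ii) For every sufficiently large $R$, there are $k$, $s$, and a family of error laws on $[0,s]$, each with $R^*\le R$, such that any single policy has regret $\gtrsim R^{5/2}/(\log R)^{3/2}$ for some law in the family.*

*Proof of (i).* Take $s=1$. The function $f(m)=\theta(F(b-m))$ is nonincreasing, with $f(-1)=\pi/2$ and $f(2)=0$. The policy has stages $\omega=1/2,1/4,\dots$.

In stage $\omega$, for each integer $i\ge0$ with $(i+\frac12)\omega\le\pi/2$, run a coin search on $\delta_L\mathbb Z\cap[-1,2]$, with error probability $k^{-3}$, to find $x_i$ such that
$$f(x_i)>i\omega,\qquad f(x_i+\delta_L)<(i+\tfrac12)\omega .$$
The stage costs $O(L\omega^{-3})$ probes. Let $w$ be the length of the shortest of the intervals $[x_{i+1},x_i+\delta_L]$. If $kw>L^2\omega^{-4}$, go on to the next stage. Otherwise extend that interval by $w$ to the left, aim $n=20L\omega^{-3}$ probes uniformly on it, and stop. If failed searches have made $w\le0$, simply stop.

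Since $w\le3$, the policy stops once $\omega^{-4}\ge3k$. Thus $N+kg\lesssim k$ always, and failed coin searches contribute $O(1)$ to the regret. Assume that none fails.

The function $f$ drops by more than $\omega/2$ across the selected interval. So $b-\xi$ lies in it with probability at least $\omega^2/\pi^2$. Each final probe then lands in $[b-t,b]$ with probability at least $\omega^2t/(2\pi^2w)$, for $t\le w$. Consequently
$$kEg\le k\exp\Bigl(-\frac{n\omega^2}{2\pi^2}\Bigr)+\frac{2\pi^2kw}{n\omega^2}\lesssim L\omega^{-3}.$$
It therefore suffices to show that the policy stops by a stage with $\omega$ of order $\sqrt{(\log R)/R}$.

If $H_j\ge4\omega$ for some $j\le L$, then $f$ drops by more than $3\omega$ on an interval of length $\delta_j$. This drop spans $[i\omega,(i+\frac32)\omega]$ for some $i$, and so $w\le\delta_j+2\delta_L\le3\delta_j$.

The lower bound in Theorem 1 gives $L+\Delta\lesssim R$. Also $Q_0\ge1/3$, so the term $J=0$ in the definition of $\Delta$ is $\lesssim k$. With (A), it follows that some $J\le L$ satisfies
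$$\sum_{j=1}^JH_j^{-2}\lesssim R,\qquad k\delta_J\lesssim R^2H_J .$$
Let $\omega$ be the largest power of 2 not exceeding $\kappa\sqrt{(\log R)/R}$, where $\kappa$ is a small absolute constant. Let $j\le J$ be the last level with $H_j\ge4\omega$, which exists because $H_0\ge1/3$.

If $j<J$, then $H_J<4\omega$ and $J-j\lesssim\omega^2R$, so $2^{J-j}\le R^{1/4}$ for small $\kappa$. Whether or not $j<J$, we obtain $2^{J-j}H_J\lesssim1$. Hence $kw\le3k\delta_j\lesssim R^2$, with a constant independent of $\kappa$.

On the other hand, $R\le2k$ gives $\log R\le2L$, so $L^2\omega^{-4}\ge\kappa^{-4}R^2/4$. For small $\kappa$ the stopping condition is met.

*Proof of (ii).* Let $M$ be a large integer, and take
$$s=1,\qquad L=\lceil M^2\log M\rceil,\qquad k=2^L,\qquad \delta=M^{12}/k.$$
Choose independent $v_1,\dots,v_M$, with $v_i$ uniform on $[i/(M+2),(i+\frac12)/(M+2)]$.

The *reference law* spreads mass $1/4$ uniformly on each of $[0,\delta]$ and $[1-\delta,1]$, and mass $1/(2M)$ uniformly on each $[v_i,v_i+\delta]$. The actual law is obtained by choosing an index $\iota$ uniformly and collapsing the mass on $[v_\iota,v_\iota+\delta]$ to an atom at $v_\iota$.

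For every such law, $Q_j\ge1/4$ when $\delta_j\ge\delta$, and $Q_j\ge1/(2M)$ on the remaining $O(\log M)$ levels. Theorem 1, with $J=L$, gives $R^*\lesssim M^2\log M$.

Put $n=\lfloor\kappa M^3L\rfloor$ and $\varepsilon=n/k\le\delta$, where $\kappa$ is a small absolute constant. We show that, averaged over the family, $n$ probes leave $g\ge\varepsilon$ with probability at least $1/2$, even if $b$ is disclosed. The policy may be taken to be deterministic.

The event $b<\varepsilon$ has probability $o(1)$ as $M\to\infty$. Errors from the continuous part of the law put a probe in $(b-\varepsilon,b]$ with total probability at most $n\varepsilon/\delta=o(1)$.

Say that index $i$ is *found* if some aim satisfies $b-m\in[v_i,v_i+\delta]$. The atom can put a probe in $(b-\varepsilon,b]$ only if $\iota$ is found. Until then, the answers can be coupled with those under the reference law. It is therefore enough to bound the expected fraction of indices found under the reference law.

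Fix $b$, and let $Z$ denote the answers. For a fixed aim, the probability of a short probe varies by at most $1/(2M)$ as the $v_i$ vary. It lies in $[1/4,3/4]$ whenever it varies at all. Each answer thus carries $O(M^{-2})$ bits about $(v_1,\dots,v_M)$. By independence, the mutual informations satisfy
$$\sum_iI(v_i;Z)\lesssim n/M^2.$$

If $v_i$ were independent of $Z$, index $i$ would be found with probability at most $2(M+2)n\delta\le2^{-L/2}$. The data processing inequality therefore gives
$$I(v_i;Z)\ge\tfrac L2\,P(i\text{ is found})-1 .$$
The expected fraction found is $O(\kappa+1/L)$, which is below $1/4$ for small $\kappa$ and large $M$.

So $N+kg\ge n$ with probability at least $1/2$, and some law in the family gives regret at least $n/2$, which is of order $M^5\log M$. Taking $M$ to be a small multiple of $\sqrt{R/\log R}$ completes the proof. □

## DISCUSSION

The policy of Theorem 1 has three phases. While the uncertainty is large compared with the errors, it bisects, and the rare large errors cost about their entropy. It then aims so that the boundary falls on the most informative part of the error law, which is described by $H$. Finally it aims so that the boundary falls on the densest part, which is described by $Q$. These two parts of the law need not coincide. The lower bound shows that no other way of combining learning with earning reduces the cost of the errors by more than a constant factor, apart from an additive constant.

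The results do not give exactly optimal policies, and the absolute constants are large and have not been optimized. For small rectangular errors the bounds of Ref. 1 remain numerically much sharper. The proofs use the uniform prior, the linear gain, and the independence of the errors. The laws which force the exponent $5/2$ in Theorem 2 have many modes, and the price of not knowing a unimodal error law is left open.
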